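# Rank-Based Coverage Control in Multi-agent Systems: An Elementary Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorems for the rank-based coverage controller of Faghihi, Yadegar, Bakhtiaridoust, Meskin, Sharifi and Shi. For a known integrable density on a bounded convex environment, and from any initial positions, the control inputs tend to zero and the agents approach the set of centroidal Voronoi configurations. For an unknown, linearly parameterized density, the inputs also tend to zero, and sufficiently rich paths identify the density. This second result assumes a connected network and distinct agent positions at almost every time; the original analysis tacitly assumes distinct positions. The proof never differentiates the ranking function, and it uses no Dirac delta, surface integral, second derivative or Barbalat lemma. Two examples show that the "local optimality" in the original statements must be read in the centroidal sense: the limit need not minimize the cost locally, and a single limit need not exist.

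**Index Terms.** Coverage control; ranking function; neural gas; centroidal Voronoi configuration; adaptive control.

## I. Introduction

Coverage control asks a team of mobile agents to spread over a region according to a density of information. A placement is scored by a cost function, and each agent moves so as to lower that cost.

In [1], Lloyd's algorithm is turned into a feedback law, and the agents are shown to approach the set of centroidal Voronoi configurations. In [10], this law is combined with parameter adaptation and consensus to handle an unknown density. The work in [4] lets every agent respond to the whole environment, weighting each point by the agent's rank in distance from it. It states one convergence theorem for known environments and one for unknown environments. Its cost is, up to normalization, the neural gas energy of [5].

The analysis in [4] differentiates the discontinuous ranks and cancels the resulting Dirac terms. It then computes the Jacobian of the input by the coarea formula and bounds the second derivative of a Lyapunov function in order to apply Barbalat's lemma. The Jacobian contains the reciprocals of the distances between agents, so this route also needs control of near-collisions, which is not supplied there.

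In this paper, those computations are replaced by three elementary facts.

1. Ranks minimize the cost among all orderings, so they may be frozen when the cost is differentiated. This idea is used for the discrete batch neural gas algorithm in [2, Sec. 2.3].
2. In a known environment, agents that are apart never meet. A Grönwall argument of this kind is used for Lloyd-type flows in [6].
3. An agent that is almost at rest and almost touches another has an almost massless Voronoi cell. This adapts the bisector argument that excludes merging in Lloyd's algorithm [7, Sec. 2.3]; see also [3].

The contribution is to combine these facts into a first-order proof that needs no uniform separation of the agents. The Lyapunov calculation for the adaptation law is that of [10] and [4], and it is reproduced in full.

In [4], the vanishing of the inputs is described as convergence to a locally optimal coverage configuration. Here that clause is proved in the sense of [1, Prop. III.1]: convergence to the set of centroidal configurations, and to one of them if the set is finite. Convergence to a local minimizer is false in general, as is convergence to a single configuration.

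Section II fixes the notation, and Section III describes the system. Section IV contains the proofs. Section V gives the two counterexamples and a discussion, and Section VI concludes.

## II. Notations and Preliminaries

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. The environment $Q\subset\mathbb R^N$ is bounded and convex, with diameter $D$. Passing to its closure changes no integral, so $Q$ is taken to be compact.

For an integrable $\psi\ge0$ on $Q$, write $\psi(A)=\int_A\psi\,dq$. The points of $Q$ within distance $\rho$ of a hyperplane $\Pi$ have volume at most $2\rho D^{N-1}$. Absolute continuity of the integral therefore gives

$$
\omega_\psi(\rho)\triangleq\sup_\Pi\,\psi\big(\{q\in Q:\operatorname{dist}(q,\Pi)\le\rho\}\big)\to0\qquad(\rho\to0).\tag{1}
$$

The communication graph has weights $l_{ij}\ge0$ and Laplacian $L$. As in [4], $L$ is taken to be positive semi-definite, which holds for example for undirected graphs. Since $L\mathbf 1=0$, semi-definiteness forces $(L+L^{\mathrm T})\mathbf 1=0$. Hence $L^{\mathrm T}\mathbf 1=0$ and

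$$
x^{\mathrm T}Lx=\tfrac12\sum_{i,j}l_{ij}(x_i-x_j)^2.\tag{2}
$$

## III. Problem Formulation

The density $\phi\ge0$ satisfies $0<\phi(Q)<\infty$ and may vanish on part of $Q$. The agents have positions $P=(p_1,\dots,p_n)\in Q^n$ and dynamics $\dot p_i=u_i$. A *solution* is a locally absolutely continuous curve on $[0,\infty)$, with positions in $Q$, that satisfies the closed-loop equations almost everywhere. Uniqueness is not needed.

**Definition 1 (Centroidal configuration).** The Voronoi cell of agent $i$ and its moment for a density $\psi$ are

$$
V_i(P)=\{q\in Q:\|q-p_i\|\le\|q-p_j\|\ \ \forall j\},\qquad
G_i^\psi(P)=\int_{V_i(P)}(q-p_i)\psi\,dq .
$$

Write $G^\psi=(G^\psi_1,\dots,G^\psi_n)$. The set of centroidal configurations is $\mathcal C(\psi)=\{P\in Q^n:G^\psi(P)=0\}$.

In such a configuration, every agent whose cell has positive mass is at the centroid of that cell. At distinct positions, $G^\phi=0$ is the first-order optimality condition [1] for the coverage cost

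$$
H(P)=\frac12\sum_i\int_{V_i(P)}\|q-p_i\|^2\phi\,dq .
$$

**Definition 2 (Ranking function).** The rank $R_i(q,P)$ is the number of agents strictly closer to $q$ than agent $i$.

Let $\lambda(t)>0$ be continuously differentiable and nonincreasing, with limit zero. Then $\theta(t)=e^{-1/\lambda(t)}\in(0,1)$ is also nonincreasing with limit zero. The controllers of [4] are built from

$$
W_i^\psi(t,P)=\int_Q\theta(t)^{R_i(q,P)}(q-p_i)\psi\,dq .
$$

Since $R_i=0$ exactly on $V_i(P)$,

$$
\|W_i^\psi(t,P)-G_i^\psi(P)\|\le\theta(t)\,D\,\psi(Q).\tag{3}
$$

## IV. Proposed Proof

Two lemmas serve both kinds of environment. The first concerns the function

$$
E(t)=\frac12\int_Q\min_\sigma\sum_i\theta(t)^{\sigma_i}\|q-p_i(t)\|^2\,\phi\,dq\ \ge0,
$$

where $\sigma$ ranges over the permutations of $(0,\dots,n-1)$.

**Lemma 1 (Frozen ranks).** *Along any locally absolutely continuous curve $P(t)$ in $Q^n$, the function $E$ is locally absolutely continuous, and almost everywhere*

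$$
\dot E\le-\sum_i\theta^{c_i}\,(W_i^\phi)^{\mathrm T}\dot p_i,\qquad c_i\triangleq\#\{j<i:p_j=p_i\}.
$$

**Proof.** The first claim holds because $E$ is a Lipschitz function of $(\theta,P)\in[0,1]\times Q^n$.

Fix a time $t$ at which $E$ and $P$ are differentiable. For $q$ outside finitely many bisecting hyperplanes, $\sigma_i=R_i(q,P(t))+c_i(t)$ is a permutation that orders the agents by distance from $q$. It gives the larger weights to the smaller distances, so it attains the minimum by the rearrangement inequality. Keeping this permutation at a time $s>t$ and using $\theta(s)\le\theta(t)$ yields

$$
E(s)-E(t)\le\frac12\sum_i\int_Q\theta(t)^{\sigma_i}\big(\|q-p_i(s)\|^2-\|q-p_i(t)\|^2\big)\phi\,dq .
$$

The right side is a quadratic polynomial in $P(s)$. Divide by $s-t$ and let $s\downarrow t$. ∎

The map $G^\psi$ can be discontinuous where agents coincide. The next lemma excludes this at the configurations that matter.

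**Lemma 2 (Continuity at rest).** *Let $\psi\ge0$ be integrable. Suppose that $P^k\to P^*$ in $Q^n$, that each $P^k$ has distinct positions, and that $G^\psi(P^k)\to0$. Then $G^\psi$ is continuous at $P^*$, and hence $G^\psi(P^*)=0$.*

**Proof.** Fix $i$, and put $S=\{j:p_j^*=p_i^*\}$ and $U(P)=\bigcup_{j\in S}V_j(P)$. Strict inequalities between distances persist under small perturbations. Hence, off the bisectors of the distinct points of $P^*$,

$$
\mathbf 1_{U(P)}(q)\to\mathbf 1_{V_i(P^*)}(q)\qquad(P\to P^*).\tag{4}
$$

If $S=\{i\}$, dominated convergence shows that $G_i^\psi$ is continuous at $P^*$.

Otherwise, take any $j\in S$ and choose $l\in S\setminus\{j\}$. Let $\Pi_k$ be the bisector of $p_j^k$ and $p_l^k$, and let $e_k$ be the unit vector along $p_j^k-p_l^k$. The cell $V_j(P^k)$ lies on the side of $\Pi_k$ toward which $e_k$ points, so

$$
I_k\triangleq\int_{V_j(P^k)}\operatorname{dist}(q,\Pi_k)\,\psi\,dq
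=e_k^{\mathrm T}G_j^\psi(P^k)+\tfrac12\|p_j^k-p_l^k\|\,\psi(V_j(P^k))\to0 .
$$

For every $\rho>0$, we have $\psi(V_j(P^k))\le\omega_\psi(\rho)+I_k/\rho$. Thus $\psi(V_j(P^k))\to0$ by (1). Summing over $j\in S$ and using (4) gives $\psi(V_i(P^*))=0$, so $G_i^\psi(P^*)=0$. By (4) again, $\|G_i^\psi(P)\|\le D\,\psi(U(P))\to0$ as $P\to P^*$. ∎

### A. Known Environment

For a gain $\epsilon>0$, the control law is

$$
u_i=\epsilon W_i^\phi(t,P).\tag{5}
$$

**Lemma 3 (No merging).** *Under (5), two agents that are apart at some time are apart at all later times.*

**Proof.** Put $d=p_i-p_j$, $\bar p=(p_i+p_j)/2$ and $h_i=\theta^{R_i}\le1$. Then

$$
d^{\mathrm T}\dot d=\epsilon\int_Q\Big[(h_i-h_j)\,d^{\mathrm T}(q-\bar p)-\tfrac12(h_i+h_j)\|d\|^2\Big]\phi\,dq .
$$

The first term in the bracket is nonnegative, because the agent closer to $q$ has the larger weight. Hence $d^{\mathrm T}\dot d\ge-\epsilon\phi(Q)\|d\|^2$, and $e^{2\epsilon\phi(Q)t}\|d\|^2$ is nondecreasing. ∎

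**Theorem 1 (Known environment).** *For every solution under (5), from any initial positions in $Q$, every input $u_i(t)$ tends to zero and every accumulation point of $P(t)$ lies in $\mathcal C(\phi)$. In particular, $\operatorname{dist}(P(t),\mathcal C(\phi))\to0$, and $P(t)$ converges if $\mathcal C(\phi)$ is finite.*

**Proof.** Agents at the same position have the same input, and one of them has $c_i=0$. Lemma 1 therefore gives $\dot E\le-\|u\|^2/(n\epsilon)$. Together with $E\ge0$ and (3), this yields

$$
\dot P=u,\qquad\int_0^\infty\|u\|^2dt<\infty,\qquad u(t)-\epsilon G^\phi(P(t))\to0.\tag{6}
$$

Only (6) will be used once the positions are made distinct. By Lemma 3, the set of coincident pairs can only shrink, so it is constant from some time on. From that time, keep one agent at each position. Deleting duplicates changes no Voronoi cell and preserves (6). We may thus assume that the positions are distinct.

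Let $t_k\to\infty$ with $P(t_k)\to P^*$. Choose $s_k\in[t_k,t_k+1]$ such that

$$
\|u(s_k)\|^2\le\delta_k\triangleq\int_{t_k}^{t_k+1}\|u\|^2dt .
$$

Here $\delta_k\to0$, and $\|P(s_k)-P(t_k)\|^2\le\delta_k$ by the Cauchy–Schwarz inequality. So $P(s_k)\to P^*$ and, by (6), $G^\phi(P(s_k))\to0$. Lemma 2 shows that $G^\phi$ vanishes and is continuous at $P^*$. Therefore $P^*\in\mathcal C(\phi)$ and, by (6), $u(t_k)\to0$.

By compactness, every sequence of times tending to infinity has a subsequence of this kind, so $u(t)\to0$. The last assertion holds because the accumulation set of a bounded continuous curve is connected. ∎

### B. Unknown Environment

**Assumption 1 (Density model).** We have $\phi=\mathcal K^{\mathrm T}a$, where $\mathcal K:Q\to\mathbb R^m_{\ge0}$ is known and integrable, and every entry of the unknown vector $a$ is at least $a_{\min}\ge0$.

**Assumption 2 (Network connection).** The communication graph is connected.

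Agent $i$ keeps an estimate $\hat a_i$, whose initial entries are at least $a_{\min}$. Its error is $\tilde a_i=\hat a_i-a$. Define

$$
B_i=\int_Q\theta^{R_i}(q-p_i)\mathcal K^{\mathrm T}(q)\,dq,
$$

$$
\Lambda_i=\int_0^tw\,\mathcal K(p_i)\mathcal K^{\mathrm T}(p_i)\,d\tau,\qquad
\Upsilon_i=\int_0^tw\,\mathcal K(p_i)\phi(p_i)\,d\tau=\Lambda_ia .
$$

As in [4], the weight $w(\tau)\ge0$ is chosen so that $\Lambda_i$ stays bounded. Being nondecreasing, $\Lambda_i$ has a limit $\Lambda_i(\infty)$. The control and adaptation laws of [4] are

$$
u_i=\epsilon B_i\hat a_i,\qquad\dot{\hat a}_i=\Gamma(I-J_i)b_i,\tag{7}
$$

$$
b_i=-B_i^{\mathrm T}u_i-\gamma(\Lambda_i\hat a_i-\Upsilon_i)-\zeta\sum_jl_{ij}(\hat a_i-\hat a_j).\tag{8}
$$

Here $\gamma,\zeta>0$, and $\Gamma$ is diagonal and positive definite. The projection matrix $J_i$ is diagonal. Its $r$-th entry is $0$ if $\hat a_i^r>a_{\min}$, or if $\hat a_i^r=a_{\min}$ and $b_i^r\ge0$. It is $1$ otherwise.

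**Assumption 3 (Path richness).** The matrix $\sum_i\Lambda_i(\infty)$ is positive definite.

This is weaker than the assumption in [4], where every summand is positive definite.

**Remark 1.** The cost used in [4] is $\frac12\sum_i\int_Q\theta^{R_i}\|q-p_i\|^2\phi\,dq$. It equals $E$ at distinct positions and strictly exceeds $E$ when two agents coincide, so it is discontinuous there. The analysis in [4] differentiates this cost and divides by $\|p_i-p_j\|$, and thus presupposes distinct positions. Theorem 1 dispenses with that convention. Theorem 2 needs it only at almost every time.

**Theorem 2 (Unknown environment).** *Under Assumptions 1 and 2, consider a solution under (7) and (8) whose positions are distinct for almost every $t$. Then the estimates are bounded, $u_i\to0$, and $\hat a_i-\hat a_j\to0$ for all $i,j$. Every accumulation point of $(P,\hat a_1,\dots,\hat a_n)$ has the form $(P^*,a^*,\dots,a^*)$ with $P^*\in\mathcal C(\mathcal K^{\mathrm T}a^*)$.*

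*If Assumption 3 also holds, then $\hat a_i\to a$ for all $i$. In that case every density error $\mathcal K^{\mathrm T}(q)\tilde a_i(t)$ tends to zero, and all conclusions of Theorem 1 hold.*

**Proof.** An entry of $\hat a_i$ has zero derivative while it is below $a_{\min}$, so it never falls below that value. Where $J_i$ has entry $1$, we therefore have $\tilde a_i^r\le0$ and $b_i^r<0$. Hence $\tilde a_i^{\mathrm T}J_ib_i\ge0$.

Put $Y=E+\frac12\sum_i\tilde a_i^{\mathrm T}\Gamma^{-1}\tilde a_i$. Apply Lemma 1 with $c_i=0$ and $W_i^\phi=B_ia$, and then use (2), (7) and (8). Almost everywhere,

$$
\dot Y\le\sum_i\big[-(B_ia)^{\mathrm T}u_i+\tilde a_i^{\mathrm T}b_i\big]=-\Delta,
$$

$$
\Delta\triangleq\frac1\epsilon\|u\|^2+\gamma\sum_i\tilde a_i^{\mathrm T}\Lambda_i\tilde a_i+\frac\zeta2\sum_{i,j}l_{ij}\|\hat a_i-\hat a_j\|^2 .
$$

So the state $z=(P,\hat a_1,\dots,\hat a_n)$ is bounded and $\int_0^\infty\Delta\,dt<\infty$. The matrices $B_i$ and $\Lambda_i$ are bounded, and $\|\Lambda_i\tilde a_i\|^2\le\|\Lambda_i\|\,\tilde a_i^{\mathrm T}\Lambda_i\tilde a_i$. Thus (7) and (8) give $\|\dot z\|^2\le C\Delta$ for a constant $C$.

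Let $t_k\to\infty$ with $z(t_k)\to z^*$. Choose $s_k\in[t_k,t_k+1]$ at which the positions are distinct and $\Delta(s_k)\le\int_{t_k}^{t_k+1}\Delta\,dt$. Then $\Delta(s_k)\to0$ and, by Cauchy–Schwarz, $z(s_k)\to z^*$.

The third term of $\Delta$ and Assumption 2 give $z^*=(P^*,a^*,\dots,a^*)$. Put $\psi=\mathcal K^{\mathrm T}a^*\ge0$. By (3), along both $t_k$ and $s_k$,

$$
\|u_i/\epsilon-G_i^\psi(P)\|\le\|B_i\|\,\|\hat a_i-a^*\|+\theta D\psi(Q)\to0 .
$$

The first term of $\Delta$ now gives $G^\psi(P(s_k))\to0$. By Lemma 2, $P^*\in\mathcal C(\psi)$ and $u(t_k)\to0$.

The second term gives $(a^*-a)^{\mathrm T}\sum_i\Lambda_i(\infty)\,(a^*-a)=0$, so $a^*=a$ under Assumption 3. All the assertions follow by compactness, as in Theorem 1. ∎

## V. Examples and Discussion

The examples below show that the centroidal conclusion cannot be replaced by either stronger reading mentioned in Section I. They hold for every admissible $\lambda$ and are not used in Section IV.

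### A. Known Environments

Let $n=2$, and let $Q$ and $\phi$ be invariant under $q\mapsto-q$. Put $M=\phi(Q)$ and $f(p)=\int_Q|q^{\mathrm T}p|\,\phi\,dq$. Splitting $Q$ along the hyperplane $q^{\mathrm T}p=0$ shows that a curve $P=(p,-p)$ with $p\ne0$ obeys (5) exactly when

$$
\dot p=\frac\epsilon2\big[(1-\theta)\nabla f(p)-(1+\theta)Mp\big].\tag{9}
$$

Moreover, $H(p,-p)=\text{const}+\frac M2\|p\|^2-f(p)$.

**Example 1 (The limit is not a local minimizer).** Take $Q=[-2,2]\times[-1,1]$ and $\phi=1$. Then $M=8$, and $f(x,y)=4y+16x^2/(3y)$ for $2|x|<y$. Equation (9) has the solution $p=(0,y(t))$, where $y(0)=1$ and

$$
\dot y=\epsilon\,[2(1-\theta)-4(1+\theta)y].
$$

This solution stays in $0<y\le1$, and $y\to\frac12$. For $p=(x,\frac12)$ with $|x|<\frac14$, however, $H(p,-p)=\text{const}-\frac{20}3x^2$. The limit is therefore not a local minimizer of $H$.

**Example 2 (There is no single limit).** Two classical facts are used.

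- Some smooth function on $\mathbb R^2$ has a bounded forward gradient orbit whose accumulation set is a circle [8, Ch. 1].
- Every smooth even function $g$ on the sphere $S^2$ can be written as $g(v)=\int_{S^2}|\xi^{\mathrm T}v|\,\beta(\xi)\,d\xi$ with $\beta$ continuous and even [9, Sec. 3.5].

Cut off the planar function far from the orbit and rescale the plane. Transfer the function to an open hemisphere by stereographic projection, which is conformal and so preserves gradient orbits. Its even extension is a smooth function $g$ on $S^2$ with a nonconvergent forward gradient orbit.

Let $Q$ be the unit ball in $\mathbb R^3$. Put $\phi(q)=1+\alpha\beta(q/\|q\|)$, with $\alpha>0$ so small that $\phi>0$. Then $f(v)=\frac\pi2+\frac\alpha4g(v)$ on $S^2$. Writing $p=rv$ with $\|v\|=1$ turns (9) into

$$
\dot r=\frac\epsilon2\big[(1-\theta)f(v)-(1+\theta)Mr\big],\qquad
\dot v=\frac{\epsilon\alpha(1-\theta)}{8r}\,\nabla_{S^2}\,g(v).
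$$

Take $r(0)=1$. Since $0<f\le M$ on $S^2$ and $\theta\le\theta(0)<1$, the radius stays between a positive constant and $1$. If $v(0)$ lies on the nonconvergent orbit, then $v$ traverses its entire forward part. Hence $P(t)$ has no limit.

### B. Unknown Environments

Take $m=1$, $\mathcal K=\phi$ and $a=a_{\min}=1$. At $\hat a_1=\hat a_2=1$, we have $b_i=-\epsilon B_i^{\mathrm T}B_i\le0$, so the projection keeps the estimates constant and (7) reduces to (5). Both examples are therefore also solutions of the adaptive system. Since $\phi>0$, they satisfy Assumption 3 whenever $w>0$ on some interval.

### C. Discussion

*1) Comparison of the proofs.* One rearrangement inequality replaces the Dirac calculations of [4, Lemmas 1 and 3]. Continuity at accumulation points replaces the Jacobian bound of [4, Lemma 4], the second derivatives of both Lyapunov functions, and Barbalat's lemma. As a result, $\phi$ need not be bounded or continuous, $\lambda$ need not have a second derivative, and the agents may come arbitrarily close to one another.

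*2) Limitations and future work.* Theorem 2 makes no claim about solutions in which agents coincide on a set of times of positive measure. By Remark 1, such solutions also lie outside the analysis of [4]. The examples use symmetric initial positions, so they leave open whether generic initial positions lead to local minimizers under further hypotheses on $\phi$.

## VI. Conclusion

Freezing the ranks shows that the inputs are square integrable, and a bisector estimate shows that the Voronoi moments are continuous where the trajectory accumulates. Together these give vanishing inputs and convergence to the centroidal set. The result holds from all initial positions in a known environment. It holds in an unknown environment under Assumptions 1–3 when the positions are distinct at almost every time.

## References

[1] J. Cortés, S. Martínez, T. Karatas, and F. Bullo. Coverage control for mobile sensing networks. *IEEE Transactions on Robotics and Automation*, 20(2):243–255, 2004. Numbering as in arXiv:math/0212212.

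[2] M. Cottrell, B. Hammer, A. Hasenfuß, and T. Villmann. Batch and median neural gas. *Neural Networks*, 19:762–771, 2006. arXiv:math/0610561.

[3] M. Emelianenko, L. Ju, and A. Rand. Nondegeneracy and weak global convergence of the Lloyd algorithm in $\mathbb R^d$. *SIAM Journal on Numerical Analysis*, 46(3):1423–1441, 2008.

[4] M. Faghihi, M. Yadegar, M. Bakhtiaridoust, N. Meskin, J. Sharifi, and P. Shi. Distributed optimal coverage control in multi-agent systems: Known and unknown environments. arXiv:2310.13557, 2023.

[5] T. M. Martinetz, S. G. Berkovich, and K. J. Schulten. "Neural-gas" network for vector quantization and its application to time-series prediction. *IEEE Transactions on Neural Networks*, 4(4):558–569, 1993.

[6] A. Natale. Gradient flows of interacting Laguerre cells as discrete porous media flows. arXiv:2304.05069, 2023.

[7] G. Pagès and J. Yu. Pointwise convergence of the Lloyd algorithm in higher dimension. arXiv:1401.0192, 2014.

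[8] J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems: An Introduction*. Springer, 1982.

[9] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[10] M. Schwager, D. Rus, and J.-J. Slotine. Decentralized, adaptive coverage control for networked robots. *The International Journal of Robotics Research*, 28(3):357–375, 2009.
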